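\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{problem}[definition]{Problem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hard}{\mathsf{H}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The size of feasibility formulas\\ for parametric linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating the unknowns from a parametric linear matrix inequality (LMI) yields a formula in the parameters, whose polynomials are known to have very large degrees. We ask how long this formula must be when a polynomial costs one unit, whatever its degree. We construct LMIs of size $m$, affine in $O(m^2)$ parameters, for which every formula in disjunctive or conjunctive normal form has $2^{\Omega(m^2)}$ clauses, even if it is allowed to be wrong on a hypersurface. The same bound holds for generic LMIs with $\Theta(m^2)$ unknowns, at most $m^2/4$, and enough parameters. We also consider formulas given by a linear combination of signatures of symmetric matrices, such as those obtained from Hermite's quadratic forms. We prove that, in the worst case, the least total size of these matrices is $2^{\Theta(m^2)}$. Hence the Hermite approach to parametric LMIs is optimal in this measure, up to the constant in the exponent.
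\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $\by=(y_1,\ldots,y_t)$ be parameters. A \emph{parametric linear matrix} of size $m$ in $n$ unknowns is an expression
\[
A=A_0(\by)+x_1A_1(\by)+\cdots+x_nA_n(\by),
\]
where the $A_i$ are symmetric $m\times m$ matrices over $\R[\by]$. We write $A_y$ for its specialization at $y\in\R^t$, and
\[
\cP(A)=\{y\in\R^t\mid A_y(x)\succeq0\text{ for some }x\in\R^n\}.
\]
We say that a formula \emph{describes} $\cP(A)$ if the set it defines agrees with $\cP(A)$ outside a proper algebraic subset of $\R^t$. This holds for every semi-algebraic formula defining a dense subset of $\cP(A)$.

Naldi, Safey El Din, Taylor and Wang \cite{NSTW} compute such a formula when $A$ is generic. The first and the third of their output options \cite[Sec.~4.3]{NSTW} have the following shapes.
\begin{itemize}
\item A \emph{signature formula} is an inequality $\sum_i c_i\Sign(H_i(\by))>0$, where $c_i\in\R$, the $H_i$ are symmetric matrices over $\R(\by)$, and $\Sign$ is the signature. Its \emph{size} is the sum of the sizes of the $H_i$.
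\item A \emph{disjunctive formula} is a disjunction of \emph{clauses}, each a conjunction of any number of sign conditions on polynomials of $\R[\by]$.
\end{itemize}
A \emph{conjunctive formula} is the negation of a disjunctive one, with the same number of clauses.

These outputs are large for two reasons. The polynomials have high degrees, and there are many of them. One may hope to hide the degrees in a succinct encoding, such as straight-line programs. No encoding of the polynomials reduces the number of clauses or the size of the matrices.

\begin{problem}\label{prob}
Allow polynomials of arbitrary degree with arbitrary real coefficients. What is the least size of a signature formula, and the least number of clauses of a disjunctive formula, that describes $\cP(A)$?
\end{problem}

\paragraph{Prior works}
Upper bounds come from quantifier elimination \cite{BPR96} and from real root classification by Hermite matrices \cite{LS22,GS24}, on which \cite{NSTW} builds. The lower bounds known for LMIs concern degrees. The hypersurfaces involved are governed by the algebraic degree of semidefinite programming \cite{NRS,JS}, which reaches $2^{\Omega(m^2)}$ \cite{FS}. The classical lower bound for general quantifier elimination \cite{DH} also charges for degrees. Such arguments say nothing about Problem~\ref{prob}: a subset of the line with any number of intervals is described by a single inequality.

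Descriptions of unrestricted degree are the subject of Br\"ocker's theory \cite{Bro,ABR}, which bounds the number of clauses by a rapidly growing function of $t$ alone. Sums of signs of polynomials are characterized in \cite{PS}, and their length is studied by Bonnard \cite{Bon}. Rabin's theorem \cite{Rab,MPR} shows that $m$ sign tests are needed to decide whether a diagonal matrix of size $m$ is positive semi-definite. We know of no stronger degree-free lower bound stated for LMIs.

\paragraph{Contributions}
Our main result is the following. By a \emph{decision tree} we mean a finite tree that branches on the signs of arbitrary polynomials.

\begin{theorem}\label{thm:main}
Let $q\geq1$ and $N=q^2$. There is an explicit parametric linear matrix $A$ of size $14q+1$, with rational coefficients, at most $28N$ unknowns, and degree $1$ in $2N$ parameters, such that:
\begin{enumerate}
\item every disjunctive or conjunctive formula describing $\cP(A)$ has at least $2^{N-1}$ clauses;
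\item every signature formula describing $\cP(A)$ has size at least $2^N$;
\item every decision tree describing $\cP(A)$ has depth greater than $N$.
\end{enumerate}
Hence, for given $m,n,t$, the worst case in (1) and (2) is $2^{\Omega(\min(m^2,n,t))}$.
\end{theorem}

A polynomial matrix inequality $H(\by)\succeq0$ is a single clause, formed from the coefficients of $\det(H+\lambda I)$. So eliminating the unknowns in favor of matrix inequalities, of any size and degree, requires a distinction of $2^{\Omega(m^2)}$ cases.

The bounds are not caused by a lack of genericity.

\begin{theorem}\label{thm:generic}
Let $900\leq n\leq m^2/4$ and $t\geq(n+1)\binom{m+1}{2}$. Among the parametric linear matrices of size $m$ with $n$ unknowns and degree at most $1$ in $t$ parameters, there is a non-empty Zariski open set on which (1)--(3) hold with $N=\lfloor\sqrt n/30\rfloor^2$.
\end{theorem}

For signature formulas there is a matching upper bound, with no assumption on $A$.

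\begin{theorem}\label{thm:upper}
For every parametric linear matrix $A$ of size $m$, the set $\cP(A)$ is described by a signature formula of size at most $2\cdot5^{m(m+1)/2}$. Hence the worst-case least size of a signature formula for LMIs of size $m$ is $2^{\Theta(m^2)}$.
\end{theorem}

For the number of clauses we prove the lower bound only; see Section~\ref{sec:example}.

The proof uses $4^N$ test points, indexed by bits $j_1,\ldots,j_N$ and signs $\sigma_1,\ldots,\sigma_N$. At these points the LMI is feasible exactly when $\prod_g\sigma_g^{j_g}=1$. For fixed $j$, the sign of a polynomial is also, up to a constant, a product of some of the $\sigma_g$. However, whether $\sigma_g$ occurs depends only on $j_1,\ldots,j_{g-1}$. The polynomial has to guess each bit before seeing it, and it succeeds for a single $j$. The main work is to realize these $N$ choices in an LMI of size $O(\sqrt N)$.

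Several ingredients are borrowed. Nested infinitesimals, which turn signs into characters, underlie Br\"ocker's fans. Our test points imitate a finite space of orderings built by alternating sums and extensions \cite{ABR,Mar}. The counting step follows the Fourier bounds for thresholds and disjunctive forms of parities \cite{Bru,CS}. The placement of $q^2$ products in a matrix product is the one in Strassen's degeneration of matrix multiplication \cite[Th.~6.6]{Str}. Lemma~\ref{lem:exact} is a quantitative instance of the local exactness of semidefinite relaxations \cite{CAPT}. The comparison of two values through a primal and a dual program is due to Tarasov and Vyalyi \cite{TV}. The upper bound applies the deformation technique of \cite{BPR}.

\paragraph{Plan of the paper}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:count} derives lower bounds from test points. Section~\ref{sec:lmi} constructs the LMI, and Section~\ref{sec:proof} shows that it has the required test points. Section~\ref{sec:size} proves the three theorems. Section~\ref{sec:example} treats the smallest example and the limits of the method.

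\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions}

\paragraph{Matrices}
We write $\Sym_m$ for the real symmetric matrices of size $m$. Spaces of matrices carry the inner product $\langle X,Y\rangle=\tr(X^TY)$ and its norm $\|\cdot\|$. We shall use that $\|S\|\leq\tr S$ for $S\succeq0$, and that
\begin{equation}\label{eq:lip}
\|YY^T-ZZ^T\|\leq(\|Y\|+\|Z\|)\,\|Y-Z\|.
\end{equation}

\paragraph{Duality}
An LMI is \emph{strictly feasible} if it takes a positive definite value. If a semidefinite program is strictly feasible and has a finite value, then its dual has the same value and attains it \cite{VB}.

\paragraph{Stability}
Let $A_0,\ldots,A_n\in\Sym_m$. We call the LMI $A_0+\sum_ix_iA_i\succeq0$ \emph{stable} if it is strictly feasible, or if
\begin{equation}\label{eq:stable}
x_0\geq0\ \text{ and }\ x_0A_0+x_1A_1+\cdots+x_nA_n\succeq0\quad\Longrightarrow\quad(x_0,\ldots,x_n)=0.
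\end{equation}
In the second case it is infeasible. Both conditions are open in $\Sym_m^{n+1}$, the second by compactness of the unit sphere. So a small perturbation of a stable LMI does not change whether it is feasible.

\subsection{Signatures}

\begin{lemma}\label{lem:diag}
Let $H$ be a symmetric matrix of size $r$ over $\R(\by)$. There are non-zero polynomials $p_0,p_1,\ldots,p_L$, with $L\leq r$, such that $H(y)$ is defined and $\Sign(H(y))=\sum_{l=1}^L\sign p_l(y)$ whenever $p_0(y)\neq0$.
\end{lemma}

\begin{proof}
Over $\R(\by)$, the matrix $H$ is congruent to a diagonal matrix. Multiplying by squares makes its non-zero entries polynomials $p_1,\ldots,p_L$. The congruence specializes wherever the denominators and the determinant of the change of basis do not vanish.
\end{proof}

\paragraph{Hermite's theorem {\cite[Ch.~4]{BPR}}}
Let $J$ be a zero-dimensional ideal of $\R[v_1,\ldots,v_k]$ and $h$ a polynomial. Consider the quadratic form on the quotient ring which maps $f$ to the trace of multiplication by $hf^2$. Its signature is the sum of $\sign h(v)$ over the distinct real zeros $v$ of $J$.

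\section{Lower bounds for formulas}\label{sec:count}

\subsection{Principles}

Let $N\geq1$ and $\Omega=\{0,1\}^N\times\{\pm1\}^N$. For $\alpha\in\{0,1\}^N$ we write $\sigma^\alpha=\prod_g\sigma_g^{\alpha_g}$.

\begin{definition}
A function $f:\Omega\to\{\pm1\}$ is \emph{causal} if $f(j,\sigma)=\epsilon(j)\,\sigma^{\alpha(j)}$, where $\epsilon(j)=\pm1$ is arbitrary and each coordinate $\alpha_g(j)\in\{0,1\}$ depends only on $j_1,\ldots,j_{g-1}$.
\end{definition}

The constants $\pm1$ are causal, and so is a product of causal functions.

\begin{definition}
A set $\cP\subset\R^t$ satisfies $\hard(N)$ if, for every finite set $\cF$ of non-zero polynomials, there are \emph{test points} $y(j,\sigma)\in\R^t$, indexed by $\Omega$, such that:
\begin{itemize}
\item $y(j,\sigma)\in\cP$ if and only if $\sigma^j=1$;
\item for each $p\in\cF$, the function $(j,\sigma)\mapsto\sign p(y(j,\sigma))$ is causal.
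\end{itemize}
\end{definition}

In particular, no element of $\cF$ vanishes at a test point.

\begin{lemma}\label{lem:guess}
Let $f$ be causal. The sum $\sum_\sigma f(j,\sigma)\sigma^j$ equals $\pm2^N$ for exactly one $j$, and is zero for all others.
\end{lemma}

\begin{proof}
The sum is $\epsilon(j)2^N$ if $\alpha(j)=j$, and zero otherwise. The equations $j_g=\alpha_g(j_1,\ldots,j_{g-1})$ determine $j_1,\ldots,j_N$ one after the other.
\end{proof}

\subsection{Counting clauses and signs}

\begin{proposition}\label{prop:count}
If $\cP(A)$ satisfies $\hard(N)$, then conclusions (1)--(3) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
In each case, let $\cF$ contain the non-zero polynomials of the description, and a non-zero polynomial vanishing wherever the description is wrong. The description is then correct at all test points.

(1) A clause that holds at some test point is equivalent, on the test points, to $f_1=\cdots=f_r=1$ with each $f_l$ causal. Its indicator function
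\[
\mathbf 1=\prod_{l=1}^r\frac{1+f_l}{2}
\]
is an average of $2^r$ causal functions. By Lemma~\ref{lem:guess}, we get $\bigl|\sum_{j,\sigma}\mathbf 1(j,\sigma)\sigma^j\bigr|\leq2^N$. If the clause belongs to a disjunctive formula for $\cP(A)$ or for its complement, then $\sigma^j$ is constant where it holds. So it holds for at most $2^N$ elements of $\Omega$.

There are $2^{N-1}(2^N+1)$ elements with $\sigma^j=1$, and $2^{N-1}(2^N-1)$ with $\sigma^j=-1$. Hence $\cP(A)$ needs at least $2^{N-1}+1$ clauses, and its complement needs at least $2^{N-1}$.

(2) By Lemma~\ref{lem:diag}, we may replace the formula by $\sum_{l=1}^Lc_l\sign p_l>0$, where $L$ is at most its size. On the test points, the left-hand side is a linear combination $F$ of $L$ causal functions. It is positive if $\sigma^j=1$, and non-positive otherwise. So $\sum_\sigma F(j,\sigma)\sigma^j>0$ for each of the $2^N$ values of $j$. By Lemma~\ref{lem:guess}, each causal function contributes to only one of these sums. Hence $L\geq2^N$.

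(3) Each leaf defines a clause. By the count in (1), the test points reach at least $2^N+1$ leaves. They follow at most two branches at each node, so the depth exceeds $N$.
\end{proof}

\section{LMIs for quadratic systems}\label{sec:lmi}

\subsection{Principles}

We first show that an LMI can test a sign at the small solution of a quadratic matrix equation. Let $Y_0\in\R^{r\times s}$ and $C\in\Sym_r$, and let $\cL:\Sym_r\to\R^{r\times s}$ be linear. We assume that
\begin{equation}\label{eq:small}
\|Y_0\|\leq\tfrac1{80},\qquad\|C\|\leq2,\qquad\|\cL X\|\leq2\|X\|\quad\text{for all }X.
\end{equation}
For $X\in\Sym_r$, set
\[
M(X)=\begin{pmatrix}X&Y_0+\cL X\\(Y_0+\cL X)^T&I_s\end{pmatrix}.
\]
Thus $M(X)\succeq0$ means $X\succeq YY^T$, where $Y=Y_0+\cL X$.

\begin{lemma}\label{lem:exact}
Assume \eqref{eq:small}.
\begin{enumerate}
\item The equation $Y=Y_0+\cL(YY^T)$ has a unique solution $Y_*$ with $\|Y_*\|\leq\frac1{40}$, and the LMI $M(X)\succeq0$ is strictly feasible.
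\item If $\frac12I\preceq W\preceq\frac32I$, then $X_*=Y_*Y_*^T$ minimizes $\langle W,X\rangle$ subject to $M(X)\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=1/40$.

(1) We have $\frac1{80}+2\rho^2<\rho$. So for small $\theta\geq0$, the map $Y\mapsto Y_0+\cL(YY^T+\theta I)$ sends the ball of radius $\rho$ into itself. By \eqref{eq:lip}, it is a contraction there, with ratio at most $4\rho$. For $\theta=0$, its fixed point is $Y_*$. For $\theta>0$, its fixed point $Y$ satisfies $M(YY^T+\theta I)\succ0$.

(2) The point $X_*$ is feasible. Let $X$ be feasible with $\langle W,X\rangle\leq\langle W,X_*\rangle$, and put $Y=Y_0+\cL X$ and $S=X-YY^T\succeq0$. Then $\|Y\|^2\leq\tr X\leq3\tr X_*\leq3\rho^2$, so $\|Y\|+\|Y_*\|\leq3\rho$. From $Y-Y_*=\cL(S+YY^T-Y_*Y_*^T)$ we obtain
\[
\|Y-Y_*\|\leq2\tr S+6\rho\,\|Y-Y_*\|,
\]
whence $\|Y-Y_*\|\leq3\tr S$. Therefore
\[
0\geq\langle W,X-X_*\rangle=\langle W,S\rangle+\langle Y-Y_*,W(Y+Y_*)\rangle
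\geq\Bigl(\tfrac12-3\cdot\tfrac32\cdot3\rho\Bigr)\tr S=\tfrac{13}{80}\tr S.
\]
It follows that $S=0$, $Y=Y_*$ and $X=X_*$.
\end{proof}

Put $W_\pm=I\pm\frac14C$, and let $\cL^*$ be the adjoint of $\cL$. We consider the following LMI in the unknowns $X\in\Sym_r$, $\Lambda\in\R^{r\times s}$ and $T\in\Sym_s$:
\begin{equation}\label{eq:lmi}
\diag\left(M(X),\
\begin{pmatrix}W_+-2\cL^*\Lambda&\Lambda\\\Lambda^T&T\end{pmatrix},\
-2\langle\Lambda,Y_0\rangle-\tr T-\langle W_-,X\rangle\right)\succeq0.
\end{equation}
Its size is $2(r+s)+1$.

\begin{lemma}\label{lem:compare}
Assume \eqref{eq:small} and $\langle C,X_*\rangle\neq0$. Then \eqref{eq:lmi} is stable, and it is feasible if and only if $\langle C,X_*\rangle>0$.
\end{lemma}

\begin{proof}
The dual of minimizing $\langle W_+,X\rangle$ subject to $M(X)\succeq0$ is to maximize $-2\langle\Lambda,Y_0\rangle-\tr T$ subject to the second block of \eqref{eq:lmi}. Lemma~\ref{lem:exact} applies to both $W_+$ and $W_-$. By duality, the maximum of the last entry of \eqref{eq:lmi}, subject to the first two blocks, is
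\[
\langle W_+,X_*\rangle-\langle W_-,X_*\rangle=\tfrac12\langle C,X_*\rangle.
\]
Fix $X_1$ with $M(X_1)\succ0$. The first two blocks are positive definite at $(X_1,0,I)$. If the maximum is positive, moving a maximizer slightly towards this point gives a strictly feasible point of \eqref{eq:lmi}.

If the maximum is negative, then \eqref{eq:lmi} is infeasible. It remains to check \eqref{eq:stable} for $x_0=0$. In that case $X\succeq0$ and
\[
Z=\begin{pmatrix}-2\cL^*\Lambda&\Lambda\\\Lambda^T&T\end{pmatrix}\succeq0.
\]
The last entry equals $-\langle Z,M(X_1)\rangle-\langle W_-,X\rangle$. Since $M(X_1)$ and $W_-$ are positive definite, it is non-negative only if $Z=0$ and $X=0$. Then all unknowns vanish.
\end{proof}

\subsection{Packing products}

Let $N=q^2$. We number the pairs $(i,k)\in\{1,\ldots,q\}^2$ by $g=1,\ldots,N$ in such a way that $|i-k|$ is non-increasing, and we identify a pair with its number. For $v\in\R^N$, we define $q\times2q$ matrices $P(v)$ and $Q(v)$ by
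\[
P(v)_{i,\,i+k}=Q(v)_{k,\,i+k}=v_{(i,k)},
\]
all other entries being zero. Let $v*v'\in\R^N$ be the vector of entries of the $q\times q$ matrix $P(v)Q(v')^T$. Note that $\|v*v'\|\leq\|v\|\,\|v'\|$.

\begin{lemma}\label{lem:pack}
For each $g$, there is a set $E_g$ of pairs $(e,f)$, all with $\min(e,f)<g$, such that
\[
(v*v')_g=v_gv'_g+\sum_{(e,f)\in E_g}v_ev'_f.
\]
\end{lemma}

\begin{proof}
For $g=(i,k)$, we have $(v*v')_g=\sum_hv_{(i,k+h)}v'_{(i+h,k)}$. The sum runs over the integers $h$ for which both pairs exist. If $h\neq0$, one of $|i-k-h|$ and $|i-k+h|$ exceeds $|i-k|$, so the corresponding pair precedes $g$.
\end{proof}

\subsection{The parametric LMI}

The parameters are $a,b\in\R^N$. Let $\kappa=1/(200q)$, $r=5q$ and $s=2q$. We split $X\in\Sym_r$ into blocks $X_{\mu\nu}$ according to $r=q+q+q+2q$. For $g=(i,k)$, we define
\[
z_g(X)=a_g+(X_{12})_{ik},\qquad
u_g(X)=b_g\,(X_{34})_{k,\,i+k}-\kappa\,(X_{13})_{ik}.
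\]
We put $u_{N+1}=\kappa$ and $u^+=(u_2,\ldots,u_{N+1})$. The data $Y_0$, $\cL$ and $C$ are then defined by
\begin{equation}\label{eq:data}
Y_0+\cL X=\begin{pmatrix}P(z(X))\\Q(z(X))\\Q(u^+(X))\\\kappa I_{2q}\end{pmatrix},
\qquad\langle C,X\rangle=u_1(X).
\end{equation}

Let $A^{(q)}$ be the matrix in \eqref{eq:lmi} for these data. They are affine in $(a,b)$, so $A^{(q)}$ has degree $1$ in its $2N$ parameters. Its size is $14q+1$, and its number of unknowns is
\[
\binom{5q+1}{2}+10q^2+\binom{2q+1}{2}=\frac{49q^2+7q}{2}\leq28N.
\]

Suppose that
\begin{equation}\label{eq:box}
|a_g|\leq\kappa\quad\text{and}\quad|b_g|\leq2\qquad\text{for all }g.
\end{equation}
Then $\|Y_0\|^2\leq(2q^2+1+2q)\kappa^2\leq80^{-2}$. Moreover, both $\|\cL X\|^2$ and $\langle C,X\rangle^2$ are at most
\[
2\|X_{12}\|^2+8\|X_{34}\|^2+2\|X_{13}\|^2\leq4\|X\|^2.
\]
So \eqref{eq:small} holds.

From now on we write $z=z(X_*)$ and $u_g=u_g(X_*)$. The matrix $Y_*$ is the first expression in \eqref{eq:data} at $X=X_*$. Hence the blocks $X_{12}$, $X_{13}$, $X_{34}$ of $X_*=Y_*Y_*^T$ are $P(z)Q(z)^T$, $P(z)Q(u^+)^T$ and $\kappa Q(u^+)$. This gives
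\begin{equation}\label{eq:system}
z=a+z*z,\qquad u_g=\kappa\bigl(b_gu_{g+1}-(z*u^+)_g\bigr)\quad(1\leq g\leq N),
\end{equation}
with $\|z\|\leq\frac1{40}$ and $|u_g|\leq1$. By Lemma~\ref{lem:compare}, feasibility is decided by the sign of $u_1$ whenever $u_1\neq0$.

\begin{proposition}\label{prop:goal}
The set $\cP(A^{(q)})$ satisfies $\hard(N)$, with test points at which the LMI is stable.
\end{proposition}

We prove this in the next section. If the sets $E_g$ were empty, $z_g$ would be the small root of $z_g-z_g^2=a_g$, and $u_1$ would be a positive multiple of $\prod_g(b_g-z_g)$. The test points are chosen so that the terms indexed by $E_g$ are negligible.

\section{Proof of hardness}\label{sec:proof}

\subsection{The test points}

We substitute
\begin{equation}\label{eq:subst}
a_g=w_g(1-w_g),\qquad b_g=1-w_g+\delta_g.
\end{equation}
The roots of $z_g-z_g^2=a_g$ are then $w_g$ and $1-w_g$. The small one is the first near $w_g=0$, and the second near $w_g=1$.

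Let $B\geq2$ be an integer and $0<\tau<1$. For $1\leq g\leq N$, we set
\[
\varepsilon_g=\tau^{B^{2(N-g)+1}},\qquad\eta_g=\tau^{B^{2(N-g)}},
\]
and we put $\eta_0=0$. Thus $\varepsilon_1<\eta_1<\varepsilon_2<\cdots<\varepsilon_N<\eta_N=\tau$. The symbols $O$ and $o$ refer to $\tau\to0$, with $q$ and $B$ fixed. A power of $B$ exceeds any sum of distinct lower powers, so
\begin{equation}\label{eq:scales}
\eta_{g-1}=o(\varepsilon_g\varepsilon_{g+1}\cdots\varepsilon_N).
\end{equation}

For $(j,\sigma)\in\Omega$, let $y(j,\sigma)$ be the point $(a,b)$ given by \eqref{eq:subst} with
\[
w_g=j_g+(-1)^{j_g}\eta_g,\qquad\delta_g=\sigma_g\varepsilon_g.
\]
Explicitly, $a_g=\eta_g-\eta_g^2$, and
\begin{equation}\label{eq:b}
b_g=\begin{cases}1-\eta_g+\sigma_g\varepsilon_g&\text{if }j_g=0,\\ \eta_g+\sigma_g\varepsilon_g&\text{if }j_g=1.\end{cases}
\end{equation}
These points satisfy \eqref{eq:box} when $\tau$ is small.

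\subsection{Signs of polynomials}

\begin{lemma}\label{lem:causal}
Let $p\in\R[a,b]$ be non-zero, and let $B>2\deg p$. For $\tau$ small enough, the function $(j,\sigma)\mapsto\sign p(y(j,\sigma))$ is causal.
\end{lemma}

\begin{proof}
Let $p_0\in\R[w,\delta]$ be obtained from $p$ by \eqref{eq:subst}. Its degree is less than $B$. It is non-zero, because \eqref{eq:subst} is a local diffeomorphism at the origin.

Fix $j$. We define recursively non-zero polynomials $p_g$ in the variables $w_h,\delta_h$ with $h>g$. Let $\alpha_g$ be the lowest exponent of $\delta_g$ in $p_{g-1}$. Expand the coefficient of $\delta_g^{\alpha_g}$ in powers of $w_g-j_g$. Let $\beta_g$ be the lowest exponent that occurs, and $p_g$ its coefficient. By induction, $p_{g-1}$ depends only on $j_1,\ldots,j_{g-1}$, and hence so does $\alpha_g$.

Now expand $p_0$ in the monomials $\prod_g\delta_g^{\mu_g}(w_g-j_g)^{\nu_g}$. At the test point, such a monomial equals $\pm\tau^D$, where $D$ has the digits $\mu_1,\nu_1,\ldots,\mu_N,\nu_N$ in base $B$. Distinct monomials give distinct values of $D$, and the least one has the digits $\alpha_1,\beta_1,\ldots,\alpha_N,\beta_N$. So for small $\tau$,
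\[
\sign p(y(j,\sigma))=\sign(p_N)\prod_g(-1)^{j_g\beta_g}\prod_g\sigma_g^{\alpha_g}.
\]
Reducing the $\alpha_g$ modulo $2$ shows that this function is causal.
\end{proof}

\subsection{Feasibility at the test points}

\begin{lemma}\label{lem:output}
For $\tau$ small enough, $\sign u_1=\sigma^j$ at every point $y(j,\sigma)$.
\end{lemma}

\begin{proof}
Fix $(j,\sigma)$. From \eqref{eq:system} we get $\|z\|\leq\|a\|+\frac1{40}\|z\|$, so $z=o(1)$. We claim that
\begin{equation}\label{eq:z}
z_g=\eta_g+O(\eta_{g-1}).
\end{equation}
By Lemma~\ref{lem:pack}, the equation for $z_g$ reads
\[
(z_g-\eta_g)(1-z_g-\eta_g)=\sum_{(e,f)\in E_g}z_ez_f.
\]
The sum is empty for $g=1$. For $g>1$, each term has a factor of index less than $g$, which is $O(\eta_{g-1})$ by induction. This proves \eqref{eq:z}.

Put $s_g=b_g-z_g$. By \eqref{eq:scales}, \eqref{eq:b} and \eqref{eq:z}, we have
\[
s_g=1+o(1)\quad\text{if }j_g=0,\qquad s_g=\sigma_g\varepsilon_g(1+o(1))\quad\text{if }j_g=1.
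\]
Define $U_{N+1}=\kappa$ and $U_g=\kappa s_gU_{g+1}$. For small $\tau$, these numbers are non-zero and $\sign U_1=\sigma^j$. We also have
\begin{equation}\label{eq:U}
\eta_{g-1}=o(|U_g|),\qquad U_h=O(|U_g|)\quad\text{for }h\leq g,
\end{equation}
the first by \eqref{eq:scales}, and the second because the $s_g$ are bounded.

It remains to compare $u_g$ with $U_g$. By \eqref{eq:system} and Lemma~\ref{lem:pack},
\[
\frac{u_g}{U_g}=\frac{u_{g+1}}{U_{g+1}}-\kappa\sum_{(e,f)\in E_g}\frac{z_eu_{f+1}}{U_g}.
\]
Let $K=\max_{1\leq g\leq N+1}|u_g/U_g|$, so that $K\geq1$. Consider a term of the sum. If $e<g$, then $z_eu_{f+1}=O(\eta_{g-1})$, and the term is $o(1)$ by \eqref{eq:U}. Otherwise $f+1\leq g$. Then $|u_{f+1}|\leq K|U_{f+1}|$ and $z_e=o(1)$, so the term is $K\cdot o(1)$, again by \eqref{eq:U}.

Since $u_{N+1}/U_{N+1}=1$, we obtain $|u_g/U_g-1|\leq K\cdot o(1)$ for all $g$. In particular $K\leq1+K\cdot o(1)$, so $K$ is bounded. Hence $u_1/U_1\to1$.
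\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:goal}]
Given $\cF$, choose $B\geq2$ larger than twice the degree of each of its elements. Since $\cF$ and $\Omega$ are finite, one value of $\tau$ is small enough for \eqref{eq:box} and for Lemmas~\ref{lem:causal} and~\ref{lem:output}. We conclude with Lemma~\ref{lem:compare}.
\end{proof}

\section{Size analysis}\label{sec:size}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A=A^{(q)}$, and combine Propositions~\ref{prop:count} and~\ref{prop:goal}.

For given $m,n,t$, take the largest $q$ with $14q+1\leq m$, $28q^2\leq n$ and $2q^2\leq t$. Append an identity block, unused unknowns and unused parameters. Property $\hard(N)$ persists: given $\cF$, fix the unused parameters at values for which no element of $\cF$ becomes identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
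Let $q=\lfloor\sqrt n/30\rfloor$, so that $1\leq q\leq m/60$. Let $n_0\leq28q^2\leq n$ be the number of unknowns of $A^{(q)}$, and let $m'=m-14q-1\geq3m/4$. The traceless matrices of $\Sym_{m'}$ form a space of dimension at least $m'^2/2\geq n$. Choose linearly independent $G_1,\ldots,G_{n-n_0}$ in this space, and set
\[
\widetilde A=\diag\Bigl(A^{(q)},\ I_{m'}+\sum_ix'_iG_i\Bigr).
\]
This matrix has size $m$, has $n$ unknowns, and has the same feasible parameters as $A^{(q)}$. A traceless positive semi-definite matrix is zero, so $\widetilde A$ is stable wherever $A^{(q)}$ is.

A parametric linear matrix $A$ of degree at most $1$ is an affine map $y\mapsto A_y$ from $\R^t$ to $\Sym_m^{n+1}$. By the assumption on $t$, the surjective ones form a non-empty Zariski open set. For such an $A$, there is an affine map $\iota:\R^{2N}\to\R^t$ with $A_{\iota(a,b)}=\widetilde A_{(a,b)}$. We show that $\cP(A)$ satisfies $\hard(N)$.

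Let $\cF\subset\R[\by]\setminus\{0\}$ be finite. Its elements may vanish on the image of $\iota$, so we move off this image. Choose $\Delta\in\R^t$ with $p(\iota(0)+\Delta)\neq0$ for all $p\in\cF$. Then $p(\iota(a,b)+\theta\Delta)$ is a non-zero polynomial in $(a,b,\theta)$. Let $\bar p(a,b)$ be its lowest non-zero coefficient with respect to $\theta$.

Take the test points $y(j,\sigma)$ given by Proposition~\ref{prop:goal} for the polynomials $\bar p$, and consider the points $\iota(y(j,\sigma))+\theta\Delta$. For small $\theta>0$, the sign of $p$ at such a point is that of $\bar p(y(j,\sigma))$. By stability, the point lies in $\cP(A)$ if and only if $\sigma^j=1$. These are test points for $\cF$, and Proposition~\ref{prop:count} applies.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose polynomial matrices $D_1,\ldots,D_r$ forming a basis, over $\R(\by)$, of the symmetric matrices orthogonal to $A_1,\ldots,A_n$. Let $V$ be a symmetric matrix whose entries are $k=m(m+1)/2$ variables $v_1,\ldots,v_k$, and put
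\[
F=\sum_{l=1}^r\langle D_l,V^2-A_0\rangle^2.
\]
For $y$ outside a proper algebraic set, the $D_l(y)$ span the orthogonal complement of $A_1(y),\ldots,A_n(y)$. For such $y$, we have $y\in\cP(A)$ if and only if $F(y,\cdot)$ has a real zero.

For $\zeta,R>0$, let $F_\zeta=F+\zeta\sum_iv_i^6$ and $h=R\zeta-F_\zeta$. Fix $y$ as above.
\begin{itemize}
\item If $F(y,\cdot)$ has a real zero, then $h$ is positive there for all large $R$ and all $\zeta>0$.
\item Otherwise, $F(y,\cdot)$ has a positive minimum on the compact set $\sum_iv_i^6\leq R$. So for each $R$, we have $h\leq0$ on $\R^k$ once $\zeta$ is small enough.
\end{itemize}
Since $F_\zeta(y,\cdot)$ attains its minimum, $h$ is positive somewhere if and only if it is positive at a real critical point of $F_\zeta(y,\cdot)$.

The critical points are the common zeros of the polynomials $v_i^5+(6\zeta)^{-1}\partial F/\partial v_i$. As $F$ has degree at most $4$ in $v$, their leading monomials for a graded order are the pairwise coprime $v_i^5$. So the quotient is a free module of rank $5^k$ over $\R[\by,R,\zeta^{\pm1}]$, and its multiplication matrices commute with specialization. Let $H$ be the direct sum of the Hermite matrices of $h$ and $h^2$. By Hermite's theorem, its signature is twice the number of real critical points at which $h>0$.

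Lemma~\ref{lem:diag}, applied to $H$ in the variables $(\by,R,\zeta)$, gives polynomials $p_0,\ldots,p_L$ with $L\leq2\cdot5^k$. Take the lowest non-zero coefficient of $p_l$ with respect to $\zeta$, and let $\bar p_l\in\R[\by]$ be the leading coefficient of the result with respect to $R$. Suppose that no $\bar p_l$ vanishes at $y$. For $R$ large, and then $\zeta$ small, each $p_l(y,R,\zeta)$ has the sign of $\bar p_l(y)$. Hence $\cP(A)$ is described by
\[
\Sign\bigl(\diag(\bar p_1,\ldots,\bar p_L)\bigr)>0.
\]
The matching lower bound $2^{\lfloor(m-1)/14\rfloor^2}$, for $m\geq15$, is given by Theorem~\ref{thm:main}.
\end{proof}

\section{An example and the limits of the method}\label{sec:example}

\paragraph{The case $q=1$}
Here \eqref{eq:system} gives $z=(1-\sqrt{1-4a})/2$ and $u_1=\kappa^2(b-z)$. The box \eqref{eq:box} contains two arcs of the irreducible parabola $a=b(1-b)$. The arc through $(0,0)$ bounds the feasible set, and the arc through $(0,1)$ lies in its interior. A polynomial changes sign across both arcs or across neither. So a clause that cuts along the first arc also cuts along the second, and one clause is not enough. The general construction nests $q^2$ copies of this obstruction, and each copy doubles the bound.

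\paragraph{What is not proved}
We have no matching upper bound on the number of clauses. One may reduce to $n\leq\binom{m+1}{2}$ and apply \cite{BPR96} to the equation $A(x)=V^2$, with the $O(m^4)$ entries of the $A_i$ as free variables. This gives $2^{O(m^6)}$ clauses, against our lower bound $2^{\Omega(m^2)}$.

Theorem~\ref{thm:generic} uses about $nm^2/2$ parameters. We do not know whether generic LMIs with only $O(m^2)$ parameters are as hard as $A^{(q)}$.

Finally, our bounds do not cover Boolean formulas of unrestricted shape, or arbitrary Boolean functions of signatures, such as the second output option of \cite{NSTW}. Our test points cannot give exponential bounds for these. Indeed, $j_g$ is determined by the sign of $1-2b_g$, and when $j_g=1$, the sign of $b_g(1-b_g)-a_g$ is $\sigma_g$. A Boolean formula of polynomial size recovers $\sigma^j$ from these $2N$ signs.

\end{document}
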